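# A SHORT PROOF OF IDENTIFICATION UNDER RANDOMIZED ADAPTIVE CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A controlled Markov chain on a countable state space depends on an unknown parameter in a compact set. The main theorem of Borkar and Varaiya says that a small randomization of the adaptive control makes the maximum likelihood estimate converge almost surely to the true parameter. It assumes continuity, bounded likelihood ratios, irreducibility, a uniform bound on mean hitting times, and a dense set of distinguishing controls. Under the same hypotheses we derive the theorem, with an exponential error bound, from one drift inequality and one martingale estimate. We also show by example that three other statements in their 1979 memorandum are false, two of which are used in its proof of the theorem, and we prove weaker replacements.

## 1. INTRODUCTION

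This note concerns a controlled Markov chain $\{x_n, n\ge0\}$ whose data are

(i) a countable set $S$ of states,

(ii) a compact metric space $Z(i)$ of controls available at each state $i$,

(iii) a compact metric space $A$ of parameters,

(iv) transition probabilities $p(i,j;z,\alpha)$, where $z\in Z(i)$ and $\alpha\in A$.

All metrics are written $d$. A point $\zeta$ of the compact space $Z=\prod_iZ(i)$ is a *stationary law*: it applies the control $\zeta(i)$ at state $i$. Five hypotheses, those of Section 4 of Borkar and Varaiya [1], are always in force.

**A1** Each $p(i,j;z,\alpha)$ is a continuous function of $(z,\alpha)$.

**A2** The true parameter $\alpha_0$ lies in $A$. We write $p_0(i,j;z)=p(i,j;z,\alpha_0)$.

**A3** Each function $p(i,j;\cdot,\cdot)$ is identically zero or everywhere positive. In the second case $|\ln[p(i,j;z,\alpha)/p_0(i,j;z)]|\le K$, with one constant $K$ for all $i,j,z,\alpha$.

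**A4** Every parameter and stationary law give an irreducible, positive recurrent chain. The invariant probability under $\alpha_0$ and $\zeta$ is written $\pi_\zeta$.

**A5** There is $M<\infty$ such that, under $\alpha_0$ and any stationary law $\zeta$, some state $s_\zeta$ is reached from every initial state in mean time at most $M$.

Let $\mathcal F_n=\sigma(x_0,z_0,\ldots,z_{n-1},x_n)$. A *control law* selects $z_n\in Z(x_n)$ from this history, possibly at random, and
$$P\{x_{n+1}=j\mid\mathcal F_n,z_n\}=p_0(x_n,j;z_n).$$
Given a measurable map $\xi:A\to Z$, the *adaptive law* is $z_n=\xi(\alpha_n,x_n)$, where $\alpha_n$ is the maximum likelihood estimate (MLE).

Mandl [2] showed for finite $S$ that $\alpha_n\to\alpha_0$ if any two parameters are distinguished, at some state, by every control. Without such a condition the limit can be wrong [3]. The main theorem of [1], Theorem 4.3 there, restores convergence for countable $S$. It requires only a dense set of distinguishing controls, provided $z_n$ is drawn at random from a small ball around $\xi(\alpha_n,x_n)$. Doshi and Shreve [4] randomize the estimate instead, in a finite model. Later work biases the likelihood by the cost [5,6] or discretizes the parameter set [7]. These papers analyze different schemes, and we know of no proof of the theorem in its stated generality other than that of [1].

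That proof develops a pathwise theory of recurrence. It obtains tightness of the empirical distributions with the help of [8] and of average cost theory, and then studies the likelihood at all limit points of $\{\alpha_n\}$. The proof given here differs in three respects.

(i) It needs none of these stages. A single deterministic inequality, proved in full, deals with both the visits to informative states and the infinite tail of $S$.

(ii) It gives an exponential error bound.

(iii) It closes a gap. Theorem 3.1 and Corollary 3.2 of [1], on which the original proof rests, are false as stated, and so is Theorem 4.2 of [1].

All references to [1] are to the 1979 memorandum, which we have not compared with the journal version.

The ingredients are classical. Bounding the likelihood on small balls and taking a finite cover is Wald's method [9]. The drift inequality comes from the vanishing discount argument of Ross [10], and its use through a telescoping sum follows Mandl [2]. The saving comes from shrinking Wald's ball and removing the discount in the same limit.

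Section 2 proves the drift inequality, Section 3 sets up the likelihood, and Section 4 proves the main theorem and deduces near-optimality of the cost. Section 5, on which nothing earlier depends, contains the counterexample and the replacements. Section 6 comments on scope.

## 2. A DRIFT INEQUALITY FOR CONTROLLED MARKOV CHAINS

Two standard facts will be used. Say that $u_k\to u$ *boundedly* if the $u_k$ are uniformly bounded and converge pointwise. If this holds on $S$ and $(z^k,\alpha^k)\to(z,\alpha)$, then
$$\sum_jp(i,j;z^k,\alpha^k)u_k(j)\to\sum_jp(i,j;z,\alpha)u(j).\tag{2.1}$$
Indeed, the rows converge in $\ell^1$ by A1 and Scheffé's lemma, and dominated convergence does the rest.

The second fact is the Azuma–Hoeffding inequality [11]. If $Y_m$ is $\mathcal F_{m+1}$-measurable and $|Y_m|\le b$, then for $t>0$
$$P\Big\{\sum_{m<n}\big(Y_m-E[Y_m\mid\mathcal F_m]\big)\ge tn\Big\}\le e^{-nt^2/(8b^2)}.\tag{2.2}$$
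Applied to $\pm Y_m$, with the Borel–Cantelli lemma, it shows that the sum is $o(n)$ a.s.

Write $P_zV(i)=\sum_jp_0(i,j;z)V(j)$, and let $P_\zeta$ be the true transition matrix under $\zeta$.

**Lemma 2.1** Let $f_k\to f$ boundedly on $S$, where $f\le0$ and $f$ is not identically zero. Then there are an index $k$, a number $\eta>0$ and a bounded function $V$ such that
$$f_k(i)+P_zV(i)-V(i)\le-\eta\qquad\text{for all } i\in S,\ z\in Z(i).$$

**Proof** Let $|f_k|\le C$. By the contraction principle the equation
$$V_k(i)=f_k(i)+(1-\tfrac1k)\max_zP_zV_k(i)$$
has a solution with $|V_k|\le kC$. By (2.1) the maximum is attained, say at $\zeta_k(i)$. Put $\rho_k=\frac1k\sup V_k\in[-C,C]$. For all $i$ and $z$,
$$f_k(i)+P_zV_k(i)-V_k(i)\le\tfrac1kP_zV_k(i)\le\rho_k,$$
so it suffices to find $k$ with $\rho_k<0$.

We have $|P_{\zeta_k}V_k-V_k|=|\frac1kP_{\zeta_k}V_k-f_k|\le2C$. Run the chain under $\zeta_k$ from $i$ until it hits $s_{\zeta_k}$. Optional stopping and A5 give $|V_k(i)-V_k(s_{\zeta_k})|\le2CM$. Hence $h_k=V_k-\sup V_k$ satisfies
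$$|h_k|\le4CM,\qquad \rho_k+h_k=f_k+(1-\tfrac1k)P_{\zeta_k}h_k.$$
Since $S$ is countable, there is a subsequence along which $\rho_k\to\rho$, and $h_k\to h$, $\zeta_k\to\zeta$ pointwise. By (2.1), $\rho+h=f+P_\zeta h$. Averaging against $\pi_\zeta$, which charges every state by A4, gives
$$\rho=\sum_i\pi_\zeta(i)f(i)<0.\qquad ¤$$

The following consequence is not needed for the main theorem, but will be convenient afterwards.

**Corollary 2.1** Let $f_k\to0$ boundedly and $\delta>0$. There is $k$ such that, under every control law, $\limsup_n\frac1n\sum_{m<n}f_k(x_m)\le\delta$ a.s.

**Proof** Apply Lemma 2.1 to $f_k-\delta$, and then (2.2) to $Y_m=f_k(x_m)+V(x_{m+1})-V(x_m)$. ¤

## 3. LIKELIHOOD RATIOS

Let $\ell(i,j;z,\alpha)=\ln[p(i,j;z,\alpha)/p_0(i,j;z)]$, with $\ell=0$ for impossible transitions. By A1 and A3, $\ell$ is continuous in $(z,\alpha)$ and $|\ell|\le K$.

**Definition 3.1** The MLE $\alpha_n$ is any $\mathcal F_n$-measurable maximizer over $A$ of
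$$L_n(\alpha)=\sum_{m<n}\ell(x_m,x_{m+1};z_m,\alpha).$$

In particular $L_n(\alpha_n)\ge L_n(\alpha_0)=0$. The relative entropy
$$D(i,z,\alpha)=-\sum_jp_0(i,j;z)\,\ell(i,j;z,\alpha)$$
is continuous in $(z,\alpha)$ by (2.1). By Jensen's inequality it is nonnegative, and it vanishes exactly when $p(i,\cdot\,;z,\alpha)=p_0(i,\cdot\,;z)$.

The effect of moving the parameter by at most $1/k$ is measured by
$$w_k(i,j)=\sup\{|\ell(i,j;z,\alpha)-\ell(i,j;z,\beta)|:\ z\in Z(i),\ d(\alpha,\beta)\le1/k\},$$
$$e_k(i)=\max_z\sum_jp_0(i,j;z)\,w_k(i,j).$$
Both are at most $2K$. Uniform continuity on $Z(i)\times A$ gives $w_k(i,j)\downarrow0$. The sums defining $e_k(i)$ are therefore continuous functions of $z$ that decrease to zero. By Dini's theorem,
$$e_k\to0\ \text{ boundedly on } S.\tag{3.1}$$

## 4. ADAPTIVE CONTROL WITH RANDOMIZATION

In this section we add an identifiability hypothesis. It is the density condition A6.1 of [1], required here only for pairs of parameters that include $\alpha_0$.

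**A6** For each $\beta\ne\alpha_0$ there is a state $i$ such that $p(i,\cdot\,;z,\beta)\ne p_0(i,\cdot\,;z)$ for a dense set of $z\in Z(i)$.

**Definition 4.1** For each $i$ fix a radius $\varepsilon_i>0$ and a probability $\mu_i$ on $Z(i)$ with full support. In the *$\{\varepsilon_i\}$-randomization of $\xi$*, the law of $z_n$ given $\mathcal F_n$, when $x_n=i$, is $\mu_i$ conditioned on the open ball of radius $\varepsilon_i$ about $\xi(\alpha_n,i)$.

The map $\xi$ need not be continuous, and the radii need not be bounded away from zero.

**Theorem 4.1 (main theorem)** Assume A1–A6. Under any $\{\varepsilon_i\}$-randomization of $\xi$, $\alpha_n\to\alpha_0$ a.s. Moreover, for each open set $O\ni\alpha_0$ there are $C,\gamma>0$ such that
$$P\{\alpha_n\notin O\}\le Ce^{-\gamma n}\quad\text{for all } n.$$

**Proof** Fix $\beta\ne\alpha_0$, and let $i^*$ be the state given by A6. Cover $Z(i^*)$ by finitely many open balls $B_r$ of radius $\varepsilon_{i^*}/2$. The function $D(i^*,\cdot,\beta)$ is continuous, nonnegative, and positive on a dense set, so
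$$\kappa=\min_r\int_{B_r}D(i^*,z,\beta)\,\mu_{i^*}(dz)>0.$$
Every ball of radius $\varepsilon_{i^*}$ contains some $B_r$, namely any one that contains its center. Conditioning on a ball divides $\mu_{i^*}$ by a number at most one. Hence
$$E[D(x_m,z_m,\beta)\mid\mathcal F_m]\ge\kappa I(x_m=i^*).\tag{4.1}$$

By (3.1), Lemma 2.1 applies to $f_k(i)=e_k(i)-\kappa I(i=i^*)$. With the resulting $k,\eta,V$, define the uniformly bounded variables
$$Y_m=\ell(x_m,x_{m+1};z_m,\beta)+w_k(x_m,x_{m+1})+V(x_{m+1})-V(x_m).$$
Then
$$\begin{aligned}E[Y_m\mid\mathcal F_m,z_m]&\le-D(x_m,z_m,\beta)+e_k(x_m)+P_{z_m}V(x_m)-V(x_m)\\&\le-D(x_m,z_m,\beta)+\kappa I(x_m=i^*)-\eta,\end{aligned}$$
and (4.1) gives $E[Y_m\mid\mathcal F_m]\le-\eta$.

On the event $d(\alpha_n,\beta)<1/k$, the definition of $w_k$ gives
$$0\le L_n(\alpha_n)\le\sum_{m<n}Y_m+2\sup|V|.$$
For $n\ge4\sup|V|/\eta$ this forces $\sum_{m<n}(Y_m-E[Y_m\mid\mathcal F_m])\ge\eta n/2$, which has exponentially small probability by (2.2).

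Thus each $\beta\ne\alpha_0$ has an open neighborhood in which $\alpha_n$ lies with exponentially small probability. Finitely many of these cover the compact set $A\setminus O$, which proves the bound. Almost sure convergence follows from the Borel–Cantelli lemma. ¤

### The average cost

Let $c(i,j,z)$ be bounded and continuous in $z$. Let $J(\zeta,\alpha)$ be its stationary mean under $\zeta$ and $\alpha$. The next result contains [1, Theorem 4.4], and dispenses with the assumption made there that the optimal law is unique.

**Corollary 4.1** Assume A1–A6, let $\xi(\alpha)$ minimize $J(\cdot,\alpha)$ for each $\alpha$, and put $J_0=J(\xi(\alpha_0),\alpha_0)$. For each $\delta>0$ there is $\varepsilon>0$ with the following property. Under any randomization of $\xi$ with all $\varepsilon_i\le\varepsilon$, almost surely every limit point of $\frac1n\sum_{m<n}c(x_m,x_{m+1},z_m)$ lies in $[J_0,J_0+\delta]$.

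**Proof** Take $M$ to be an integer. By A5, Markov's inequality and A3, the chain under any $(\zeta,\alpha)$ hits $s_\zeta$ within $2M$ steps with probability at least $e^{-2MK}/2$, from any state. The mean hitting times are therefore uniformly bounded. So is the expected sum $h(i)$ of $c-J(\zeta,\alpha)$ from $i$ up to the hitting time, and this function solves Poisson's equation
$$J(\zeta,\alpha)+h(i)=\sum_jp(i,j;\zeta(i),\alpha)\,[c(i,j,\zeta(i))+h(j)].$$
Along any convergent sequence of pairs $(\zeta,\alpha)$, pass to subsequential limits in this equation by (2.1), and average against the invariant probability of the limit pair. This shows that $J$ is jointly continuous. Consequently every limit of $\xi(\alpha)$ as $\alpha\to\alpha_0$ is optimal for $\alpha_0$.

Now let $h$ correspond to $(\xi(\alpha_0),\alpha_0)$ and, following [2], put
$$\phi(i,z)=\sum_jp_0(i,j;z)\,[c(i,j,z)+h(j)]-h(i)-J_0.$$
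This function is bounded, continuous in $z$, and zero at $z=\xi(\alpha_0,i)$. For every $\zeta$,
$$\sum_i\pi_\zeta(i)\phi(i,\zeta(i))=J(\zeta,\alpha_0)-J_0\ge0.$$
Changing $\xi(\alpha_0)$ at a single state shows that $\phi\ge0$. It follows that $\phi(i,\zeta(i))=0$ for every $\zeta$ optimal for $\alpha_0$. By compactness of $Z$,
$$f_k(i)=\sup\{\phi(i,z):\ d(\alpha,\alpha_0)<1/k,\ d(z,\xi(\alpha,i))<1/k\}\to0\quad\text{boundedly}.$$

Choose $k$ by Corollary 2.1 and set $\varepsilon=1/k$. By Theorem 4.1, almost surely $0\le\phi(x_m,z_m)\le f_k(x_m)$ for all large $m$. Finally, (2.2) with $Y_m=c(x_m,x_{m+1},z_m)+h(x_{m+1})-h(x_m)$ gives
$$\frac1n\sum_{m<n}c(x_m,x_{m+1},z_m)=J_0+\frac1n\sum_{m<n}\phi(x_m,z_m)+o(1)\quad\text{a.s.}\qquad ¤$$

## 5. CONTROL WITHOUT RANDOMIZATION

Only A1–A5 are assumed here. Let $N_n(i,O)$ count the times $m<n$ with $x_m=i$ and $\alpha_m\in O$. As in [1], the pair $(i,\alpha^*)$ is *frequent* on a sample path if $\limsup N_n(i,O)/n>0$ for every neighborhood $O$ of $\alpha^*$. We call it *persistent* if the same holds with $\liminf$.

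Theorem 3.1, Corollary 3.2 and Theorem 4.2 of [1] assert, in that order, that almost surely every limit point $\tilde\alpha$ of $\{\alpha_n\}$ has these properties:

(a) $L_n(\tilde\alpha)/n\to0$.

(b) For each $\epsilon>0$, the times $n$ with $\sup_j|\ell(x_n,j;z_n,\tilde\alpha)|>\epsilon$ have density zero.

(c) Under the adaptive law with $\xi$ continuous, every frequent pair $(i,\alpha^*)$ satisfies
$$p(i,\cdot\,;\xi(\alpha^*,i),\tilde\alpha)=p_0(i,\cdot\,;\xi(\alpha^*,i)).\tag{5.1}$$

**Theorem 5.1** There is a model satisfying A1–A5, with an adaptive law given by a continuous $\xi$, in which almost surely some limit point $\tilde\alpha$ violates (a), (b) and (c). This holds however ties in the MLE are broken.

**Proof** *The model.* Let $q$ be a probability with full support on a countable set $Q$ of labels, to be chosen below. States are triples $(r,s,y)\in\{\pm1\}^2\times Q$, and the controls are $\pm1$. Parameters are
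$$\alpha=(\sigma,\theta,\lambda,u)\in\{\pm1\}\times[0,\tfrac12]\times\{0,1\}\times[-\tfrac12,\tfrac12]^Q,$$
with the product topology. Put $\alpha_0=(1,0,0,0)$, $\xi(\alpha,i)=\sigma$, and
$$p(i,(r,s,y);z,\alpha)=\tfrac14q(y)(1+\sigma\theta r)(1+\lambda vs),\qquad v=\begin{cases}1/2,&z=1,\\u(y),&z=-1.\end{cases}$$
These probabilities are continuous, $p/p_0\in[\frac14,\frac94]$, and $p_0$ is positive and independent of $(i,z)$. So A1–A5 hold. The states $x_m=(r_m,s_m,y_m)$, $m\ge1$, are i.i.d. with independent coordinates, and
$$L_n(\alpha)=\sum_{m=1}^n\ln(1+\sigma\theta r_m)+\sum_{m=1}^n\ln(1+\lambda v_ms_m),\tag{5.2}$$
where $v_m$ is the value of $v$ for $z_{m-1}$ and $y_m$. The two sums are maximized separately.

*The controls.* The first sum is concave in $\sigma\theta$, with slope $R_n=r_1+\cdots+r_n$ at zero. Thus $z_n=\operatorname{sign}R_n$ whenever $R_n\ne0$. Before time $n$, the control $\pm1$ is therefore used at most $T_n^\pm=\#\{m<n:\pm R_m\ge0\}$ times.

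By the arcsine law [12], $T_n^\pm/n$ converges in distribution to the law with density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. So for each $\epsilon>0$ the event $\liminf T_n^\pm/n\le\epsilon$ has positive probability. The Hewitt–Savage zero-one law gives
$$\liminf T_n^+/n=\liminf T_n^-/n=0\quad\text{a.s.}\tag{5.3}$$

*The labels.* Let $Q$ be a disjoint union of finite blocks $Q_k$, $k\ge1$, and let $q$ spread mass $2^{-k}$ uniformly over $Q_k$. Let $G_{k,n}$ count the $m\le n$ with $y_m\in Q_k$. The joint law of these counts and of the walk $R_n$ does not depend on the block sizes, and $G_{k,n}/n\to2^{-k}$ a.s. By (5.3) we can therefore choose $t_k$ so that, with probability at least $1-2^{-k}$,
$$G_{k,n}>3T_{2n}^+\quad\text{for some } n\in[k,t_k/2].\tag{5.4}$$
Now take $|Q_k|=t_k^2$. The probability that some label of $Q_k$ occurs twice by time $t_k$ is at most $4^{-k}$. Almost surely, then, for all large $k$ there is no such repetition and (5.4) holds.

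*The limit point.* Take such $k$ and $n$. In (5.2) choose $\lambda=1$, put $u(y_m)=s_m/2$ for those $m\le n$ with $y_m\in Q_k$, and put $u=0$ elsewhere. In the second sum at most $T_n^+$ terms come from the control $1$, and each is at least $-\ln2$. The other terms are nonnegative, and more than $2T_n^+$ of them equal $\ln\frac32$. Since $2\ln\frac32>\ln2$, the sum is positive, whereas $\lambda=0$ makes it zero. So the MLE has $\lambda=1$ infinitely often, and some limit point $\tilde\alpha$ has $\tilde\lambda=1$.

*The violations.* By (5.3) there is a sequence of horizons $n$ along which the control $1$ is used at all but $o(n)$ times. Along it the strong law gives
$$L_n(\tilde\alpha)/n\to\tfrac12\ln(1-\tilde\theta^2)+\tfrac12\ln\tfrac34<0,$$
so (a) fails. Since $\sup_j\ell(i,j;1,\tilde\alpha)\ge\ln\frac32$ for every $i$, (b) fails too.

For any fixed state $i$, the times with $x_m=i$ and $z_m=1$ have positive upper density. The set $\{\sigma=1\}$ is compact, so it contains a point $\alpha^*$ with $(i,\alpha^*)$ frequent; otherwise a finite cover would make that density zero. Under the control $\xi(\alpha^*,i)=1$, the coordinate $s$ has mean $\frac12$ for $\tilde\alpha$ and mean $0$ for $\alpha_0$. Thus (c) fails. ¤

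The error can be traced to [1, Lemma 3.2], which claims that the submartingale $\exp L_n(\alpha_n)$ has a finite or infinite limit. Restrict the model above to $\lambda=0$. Then $L_n(\alpha_n)=0$ whenever $R_n=0$. On the other hand, the choice $\sigma\theta=R_n/(2n)$ gives $L_n(\alpha_n)\ge R_n^2/(4n)$, which is a.s. unbounded.

Weaker statements remain true. Put $H_n(\alpha)=\sum_{m<n}D(x_m,z_m,\alpha)$.

**Theorem 5.2** Assume A1–A5. The following hold almost surely.

(i) Under any control law, $L_n(\alpha_n)/n\to0$ and $H_n(\alpha_n)/n\to0$. If $\alpha_n\to\tilde\alpha$ along a subsequence, then $L_n(\tilde\alpha)/n$ and $H_n(\tilde\alpha)/n$ tend to zero along that subsequence.

(ii) Under the adaptive law with $\xi$ continuous, every frequent pair $(i,\alpha^*)$ satisfies (5.1) with $\tilde\alpha=\alpha^*$. Every persistent pair satisfies (5.1) for all limit points $\tilde\alpha$.

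**Proof** (i) Given $\delta>0$, choose $k$ by applying Corollary 2.1 to $e_k$. By (2.2), the averages of $w_k(x_m,x_{m+1})$ also have upper limit at most $\delta$. Hence, almost surely,
$$\limsup_n\frac1n\sup_{d(\alpha,\beta)\le1/k}\big(|L_n(\alpha)-L_n(\beta)|+|H_n(\alpha)-H_n(\beta)|\big)\le2\delta.\tag{5.5}$$
By (2.2) again, $L_n+H_n=o(n)$ a.s. at each point of a finite $1/k$-net of $A$. Letting $\delta\downarrow0$ through a sequence, we get $\sup_A|L_n+H_n|=o(n)$ a.s. Both terms are nonnegative at $\alpha_n$, which proves the first claim. The second follows from the first and (5.5).

(ii) Suppose (5.1) fails for some $i$, $\alpha^*$ and limit point $\tilde\alpha$. By continuity there are $\kappa>0$ and neighborhoods $O$ of $\alpha^*$ and $\tilde O$ of $\tilde\alpha$ such that $D(i,\xi(\alpha,i),\beta)\ge\kappa$ for $\alpha\in O$, $\beta\in\tilde O$. Along the infinitely many $n$ with $\alpha_n\in\tilde O$,
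$$\kappa N_n(i,O)\le H_n(\alpha_n)=o(n).$$
So the pair is not persistent. If $\tilde\alpha=\alpha^*$, take $\tilde O=O$. The count increases only at times when $\alpha_n\in O$, and then by at most one. Hence $N_n(i,O)=o(n)$ along the whole sequence, and the pair is not frequent. ¤

## 6. DISCUSSION

The proof of Theorem 4.1 uses the randomization only through (4.1), and the estimate only through $L_n(\alpha_n)\ge0$. The centers of the balls may therefore depend on the history in any measurable way. The constants $C$ and $\gamma$ come from compactness and are not explicit.

The example shows the role of (4.1). When informative controls can be absent for very long stretches, a rich family of parameters can overfit the intervening data and erase the evidence against it. Randomization makes that evidence accumulate at a linear rate.

Randomization of the estimates and the case $\alpha_0\notin A$, both also considered in [1], have not been treated here.
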